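\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Treatment Recommendation without Positivity:\\
Minimax Regret Exponents for Gaussian Feature Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment records are often produced by guidelines that leave each
patient only one option. This violates the positivity assumption on
which the theory of individualized treatment rules rests. We show that
positivity can be dropped when the mean response to each treatment is a
smooth, nondegenerate function of a few linear scores of many Gaussian
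covariates. The guideline may be deterministic and unknown, provided
every treatment is given to a fixed share of patients. We prove that
every guideline has a list of small subspaces, with a size bound free of
the dimension, such that overlap on any score is controlled by its
largest correlation $\rho$ with the list. For bounded responses, a margin
condition and $\rho$ bounded away from one, we derive a regret rate that
has a phase transition in $\rho$. For two treatments and margin exponent
at most one, threshold guidelines show that the rate is sharp up to a
factor $n^{o(1)}$. With $p$ covariates, $(\log n)^5\le p\le n$, and for
all but a vanishing fraction of scores, guidelines described by $o(p)$
bits then have the regret exponent of a randomized trial. For shorter
guidelines the upper bound extends to isotropic log-concave covariates.
Our procedure uses exhaustive search, and the results concern sample size
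and not computation.
\end{abstract}

\section{Introduction}
Most patients are treated according to expert guidelines and never enter
a trial. Their records increasingly contain genomic measurements, and it
is natural to ask whether these records can be used to find a better
guideline. The difficulty is that a guideline prescribes one treatment
for each type of patient, so the response of that type to any other
treatment is never seen.

Formally, we observe $n$ copies of $(X,A,Y)$, where $X\in\R^p$ holds the
covariates, $A$ is the treatment and $Y$ is the response. Both indirect
methods \cite{QM} and direct methods \cite{Zhao} for estimating the
optimal rule assume \emph{positivity}: $P(A=a\mid X)$ is bounded away
from zero. Chen, Wang, Song and Xie \cite{Chen} proposed an indirect
method for genomic data, where many variables each have a small effect.
They model the mean response to treatment $a$ as an unknown function of a
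$k$-dimensional \emph{Feature Score} $B_aX$, and estimate $B_a$ by sliced
inverse regression \cite{Li}. Their aim is to complement expert guidance.
Their convergence theorem, however, assumes positivity, so it does not
apply to the data that such guidance generates. For rank-monotone single-index
responses, Ma and Cai \cite{MC} have since obtained minimax rates in a
bandit setting, where the learner chooses the treatments.

Positivity is very restrictive when $p$ is large \cite{DAmour}, and there
are two main ways to weaken it. One is to ask for less. Pessimistic
methods compete with rules whose actions are represented in the data
\cite{Jin}, and partial identification gives safe improvements on a
deterministic rule \cite{BenM}. The other is to require overlap only on a
prognostic score or a sufficient reduction \cite{Hansen,Luo}. Overlap on
the score is then itself an assumption. Clivio et al.\ \cite{Clivio}
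quantify it for Gaussian covariates when treatment and response both
follow generalized linear models.

We prove overlap on the score with no model for the guideline, and we
determine what the loss of positivity costs. For Gaussian covariates,
every guideline has a short list of small subspaces with the following
property. If a score has correlation at most $\rho<1$ with each subspace
on the list, then overlap on that score is essentially no worse than
under a threshold rule on a single variable with correlation $\rho$. Put
$\kappa=1/(1-\rho^2)$. For nondegenerate links of smoothness $s>1$,
bounded responses and margin exponent $\alpha$, we obtain the regret
\begin{equation}\label{rate}
r_n(\kappa)=n^{-\frac{1+\alpha}{2+k/s+\alpha\kappa}}+n^{-1/\kappa}
+\Big(\frac pn\Big)^{\frac{1+\alpha}2}
\end{equation}
up to a factor $n^{o(1)}$. For two treatments and $\alpha\le1$, threshold
guidelines attain this rate, and the minimax rate of a randomized trial
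is $r_n(1)$. If the guideline can be described by $b=O(p)$ bits and
$(\log n)^5\le p\le n$, the worst case for most scores is
$\kappa=4^{b/p}$. This holds even when the guideline is chosen with full
knowledge of the true model.

Several ingredients have precedents. That most projections of a
high-dimensional law look alike is classical \cite{DF}, and was used to
justify sliced inverse regression in \cite{HL}. Related sampling theorems
for large sets and random directions appear in communication complexity
\cite{CR,KR}. Our list covers every direction, including those that the
guideline partly knows. It is built by an energy increment, as in
regularity lemmas \cite{FK}. The exponent $\kappa$ is that of reverse
hypercontractivity \cite{Borell}, and it acts like a transfer exponent
under covariate shift \cite{KM}. At $\kappa=1$ the first term of
\eqref{rate} is the classification rate of \cite{AT} without a density
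lower bound, and the last term also appears in \cite{MC}. Our link
estimator adapts the multiscale method of \cite{Nem}.

The article proceeds as follows. Section 2 gives the model, the overlap
theorem and the procedure. Section 3 gives upper and lower bounds on the
regret. Section 4 treats guidelines of limited length, and Section 5 is a
discussion. All proofs are in Section 6.

\section{Treatment recommendation from guideline data}

\subsection{Value function and Feature Score model}
There are $M\ge2$ treatments, with potential responses $Y(a)\in[0,1]$,
and $Y=Y(A)$. A \emph{guideline} is any measurable assignment mechanism
$g=(g_1,\dots,g_M)$, where $g_a(x)=P(A=a\mid X=x)$. The values $0$ and
$1$ are allowed. We assume that $A$ is independent of the potential
responses given $X$, which is automatic when $A$ is a function of $X$.

Let $Q_0(x,a)=E\{Y(a)\mid X=x\}$. A rule $d$ has Value
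$V(d)=EQ_0(X,d(X))$ and regret $R(d)=V(d_0)-V(d)$, where $d_0(x)$
maximizes $Q_0(x,\cdot)$. Let $\Delta(x)$ be the difference between the
two largest distinct values of $Q_0(x,\cdot)$, with $\Delta(x)=\infty$ if
all values agree.

Write $\ell=\log n$. Let $\gamma$ be the standard Gaussian measure on
$\R^k$ and $\phi$ its density. Let $\mathcal B$ be the set of $k\times p$
matrices with orthonormal rows, equipped with its uniform probability
measure. We write $\|\cdot\|$ for the operator norm and $P_W$ for the
orthogonal projection onto $W$.

Fix $s>1$ and $L>0$. Let $\mathcal H$ consist of the functions
$\eta:\R^k\to[0,1]$ whose derivatives of orders
$1,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being H\"older
with exponent $s+1-\lceil s\rceil$ and constant $L$. Derivatives are
normed as multilinear forms, so $\mathcal H$ is rotation invariant.

\begin{enumerate}
\item[(A.1)] For some $\alpha\ge0$, $P\{\Delta(X)\le t\}\le C_0t^\alpha$
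for all $t>0$.
\item[(A.2)] $Q_0(x,a)=\eta_a(B_ax)$ with $B_a\in\mathcal B$ and
$\eta_a\in\mathcal H$.
\item[(A.3)] $\int\nabla\eta_a\nabla\eta_a^\top\,d\gamma\succeq\lambda I$
for all $a$, where $\lambda>0$.
\item[(A.4)] $P(A=a)\ge c_0>0$ for all $a$.
\item[(A.5)] $X$ has a log-concave density, mean zero and covariance
$I_p$.
\end{enumerate}
Assumption (A.3) says that the response depends on all $k$ directions of
its score. Assumption (A.4) concerns only the overall share of each
treatment. The main case of (A.5) is $X\sim N(0,I_p)$.

We fix a number $\bar\kappa>1$ and put $\bar\rho^2=1-1/\bar\kappa$.
Constants $c,C>0$ may change from line to line. They depend only on
$M,k,s,L,\lambda,\alpha,C_0,c_0,\bar\kappa$, and never on $n$, $p$ or
the guideline. Throughout, $n$ exceeds such a constant. We write
$x\lessapprox y$ for $x\le e^{C\sqrt\ell}y$, and note that
$e^{C\sqrt\ell}=n^{o(1)}$.

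\subsection{Overlap on the Feature Score}
Under (A.2), a patient's response to treatment $a$ can be learned from
anyone who received $a$ and has a similar score. We measure how often
such patients occur as follows.

\begin{definition}
A matrix $B\in\mathcal B$ has \emph{overlap of order $\kappa$} for
treatment $a$, with constant $C_1$, if for all Borel sets $S\subset\R^k$,
\begin{align}
P(BX\in S)&\le2\gamma(S)+1/n,\label{O1}\\
P(A=a,\ BX\in S)&\ge\gamma(S)^\kappa
e^{-C_1\left(1+\sqrt{\log(1/\gamma(S))}\right)}
\quad\text{if }\gamma(S)\ge1/n.\label{O2}
\end{align}
\end{definition}
Condition \eqref{O1} is trivial for Gaussian $X$. Our first theorem shows
that a guideline can violate \eqref{O2} only near a limited number of
directions.

\begin{theorem}\label{T1}
Let $X\sim N(0,I_p)$ and let $g$ be any guideline satisfying (A.4). There
is a list $\mathcal L(g)$ of at most $\exp(C\ell^3)$ subspaces of $\R^p$,
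each of dimension at most $C\ell^2$, with the following property. Every
$B\in\mathcal B$ with
\[
\rho_g(B):=\max_{W\in\mathcal L(g)}\|BP_W\|\le\rho\le\bar\rho
\]
has overlap of order $\kappa=1/(1-\rho^2)$ for every treatment, with
$C_1\le C$. If $g(x)$ depends only on $P_Wx$, for a subspace $W$ of any
dimension, then the list $\{W\}$ also has this property.
\end{theorem}

\begin{remark}
The quantity $\|BP_W\|$ is the largest correlation between a linear
function of the score and a linear function of $P_WX$. Thus $\rho_g(B)$
measures what the guideline already knows about the score. The list
depends on $g$ and $n$ but not on $B$, and the bound on its size does not
depend on $p$. For general guidelines the theorem is useful when $p$ is
much larger than $\ell^3$. Some growth of $p$ is necessary: in fixed
dimension, giving a treatment only inside a ball hides the tails of every
score.
\end{remark}

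\begin{remark}
One small subspace would not suffice. Let $2\le N\le\min(n,p)$, choose
$t$ with $P(X_1>t)=1/N$, and give treatment 1 exactly when
$\max_{j\le N}X_j\le t$. Each of the scores $X_1,\dots,X_N$ violates
\eqref{O2}. For $k=1$, the dimensions in the list must therefore sum to
at least $\bar\rho^2N$.
\end{remark}

\subsection{The algorithm}
Put $\omega=2+k/s$. Let $\mathcal B_n\subset\mathcal B$ be a minimal
$1/n$-net in operator norm. Let $\mathcal H_n\subset\mathcal H$ be a
minimal $n^{-1/\omega}$-net in the supremum norm on $\{|u|\le\ell^2\}$.
Split the sample into halves and carry out steps 1 and 2 for each $a$.
\begin{enumerate}
\item \emph{Dimension reduction.} On the first half, minimize
$\sum_{i:A_i=a}\{Y_i-\eta(BX_i)\}^2$ over
$\mathcal H_n\times\mathcal B_n$. Keep only the matrix $\hat B_a$.
\item \emph{Link estimation.} For a closed ball $S\subset\R^k$, consider
the $N(S)$ patients in the second half with $A_i=a$ and
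$\hat B_aX_i\in S$. Let $\bar e_S(\eta)$ be the mean of their residuals
$Y_i-\eta(\hat B_aX_i)$. Let $\hat\eta_a\in\mathcal H$ minimize
\[
J(\eta)=\max_{S:N(S)\ge1}\big\{|\bar e_S(\eta)|-\ell/\sqrt{N(S)}\big\}.
\]
\item \emph{Recommendation.} Let $\hat d(x)$ maximize
$\hat Q(x,a)=\hat\eta_a(\hat B_ax)$ over $a$.
\end{enumerate}
A measurable minimizer in step 2 exists because $\mathcal H$ is compact
under locally uniform convergence. If no patient is available, the choice
is arbitrary. The procedure uses $k$, $s$ and $L$. It does not use the
guideline, its list, $\kappa$ or $\alpha$.

\section{Consistency and convergence rate}

\begin{theorem}\label{T2}
Assume (A.1)--(A.3) and (A.5). Suppose each $B_a$ has overlap of order
$\kappa\in[1,\bar\kappa]$ for treatment $a$. Then, with constants that
also depend on $C_1$,
\[
E\,R(\hat d)\lessapprox r_n(\kappa).
\]
In particular, for Gaussian $X$ and any guideline satisfying (A.4), this
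holds with $\kappa=1/(1-\rho^2)$ whenever
$\max_a\rho_g(B_a)\le\rho\le\bar\rho$.
\end{theorem}

The lower bound holds even if the guideline is known and the scores are
nearly known. For $B^0\in\mathcal B$, let $R_n^*(g,B^0)$ be the minimax
expected regret over the models that have guideline $g$, satisfy
(A.1)--(A.3), and have $\|B_a-B^0\|\le1/\ell$ for all $a$. For a unit
vector $v$, the \emph{threshold guideline} $g^v$ gives treatment 1 if
$v^\top x\le0$ and treatment 2 otherwise.

\begin{theorem}\label{T3}
Let $X\sim N(0,I_p)$, $M=2$, $0\le\alpha\le1$ and $k\le p\le n$. Suppose
$C_0$ is large enough and $\lambda$ is small enough in terms of $k,s,L$.
Let $B^0\in\mathcal B$.
\begin{enumerate}
\item[(a)] For every guideline $g$, randomized or not,
$R_n^*(g,B^0)\gtrapprox r_n(1)$.
\item[(b)] If $|B^0v|\ge\rho$, where $0\le\rho\le\bar\rho$, then
$R_n^*(g^v,B^0)\gtrapprox r_n\{1/(1-\rho^2)\}$.
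\end{enumerate}
\end{theorem}

\begin{remark}\label{match}
Changing $\kappa$ by $O(1/\ell)$ changes $r_n(\kappa)$ by a bounded
factor. With the list $\{\mathrm{span}(v)\}$, Theorems \ref{T2} and
\ref{T3} therefore match for $g^v$ at $\rho=|B^0v|$. With the list
$\{\{0\}\}$, they show that $r_n(1)$ is the minimax rate of a completely
randomized trial.
\end{remark}

\begin{remark}
The first two terms of \eqref{rate} cross at $\kappa=\omega$, that is, at
$\rho^2=(s+k)/(2s+k)$. Below this value the larger loss comes from
patients whose best two treatments are close. Above it the larger loss is
$n^{-(1-\rho^2)}$, whatever the smoothness and the margin. It comes from
extreme scores at which a treatment was never tried. For $k=1$, $s=2$,
$\alpha=1$ and $p=n^{o(1)}$, the regret is $n^{-e+o(1)}$ with the
following exponents.
\[
\begin{array}{c|ccccc}
\rho^2&0&0.2&0.5&0.6&0.8\\\hline
e&4/7&8/15&4/9&2/5&1/5
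\end{array}
\]
\end{remark}

\section{Guidelines of limited length}
A guideline that is strongly correlated with a typical score must carry
information about all of its coefficients. To make this precise, fix an
integer $b\ge0$ and a family $\mathcal G$ of at most $2^b$ guidelines
satisfying (A.4). An example is the family of such guidelines that can be
written in $b$ bits in a given language. The guideline in use may be
selected from $\mathcal G$ with full knowledge of the model.

\begin{theorem}\label{T4}
Assume (A.1)--(A.3) and $p\le n$.
\begin{enumerate}
\item[(a)] Let $X$ be standard Gaussian, $p\ge\ell^5$ and
$4^{b/p}\le\bar\kappa$. For every $\mathcal G$ there is a set
$\mathcal B'\subset\mathcal B$ of measure at least $1-e^{-p/\ell}$ such
that
\[
E\,R(\hat d)\lessapprox r_n(4^{b/p})
\]
for all $g\in\mathcal G$ and all $B_1,\dots,B_M$ within distance $1/\ell$
of $\mathcal B'$.
\item[(b)] Under the conditions of (a) and of Theorem \ref{T3}, there is
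a family of at most $2^b$ threshold guidelines such that, for all $B^0$
outside a set of measure $e^{-p}$, some member $g$ has
$R_n^*(g,B^0)\gtrapprox r_n(4^{b/p})$.
\item[(c)] There is an absolute constant $c_*>0$ with the following
property. Let $X$ satisfy (A.5) and let $\max(b,\ell^2)\le p^{c_*}$. For
every $\mathcal G$ there is a set $\mathcal B'$ of measure at least
$1-\exp(-p^{c_*})$ such that $E\,R(\hat d)\lessapprox r_n(1)$ for all
$g\in\mathcal G$ and all $B_1,\dots,B_M\in\mathcal B'$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $b=o(p)$, then $r_n(4^{b/p})=n^{o(1)}r_n(1)$, which is the exponent of
a randomized trial. For example, suppose the guideline was fitted, by any
algorithm, to an earlier trial of $N$ patients with a five-level
response. Given the covariates and treatments of that trial and the
random seed, at most $5^N$ guidelines can result. So $b=o(p)$ when
$N=o(p)$. Part (c) covers standardized uniform covariates, the design
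used in the simulations of \cite{Chen}.
\end{remark}

\begin{remark}
The uniform measure is only one way to express what is unknown about a
score. For Gaussian $X$, a fixed guideline and any distribution $\Pi$ on
$\mathcal B$, Theorem \ref{T1} gives
\[
\Pi\{\rho_g(B)>\rho\}\le e^{C\ell^3}\sup_{\dim W\le C\ell^2}
\Pi\{\|BP_W\|>\rho\}.
\]
This applies, for instance, to a score with a clinical component known to
the experts and a diffuse genomic component unknown to them.
\end{remark}

\section{Discussion}
High dimension makes overlap on the covariates implausible, but it makes
overlap on a low-dimensional score hard to destroy. In the Feature Score
model the worst-case cost of a deterministic guideline is governed by its
correlation with the true scores.

The conclusion depends on (A.2). Without positivity, the data cannot
confirm that the model holds for patients who never receive a given
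treatment. We have also taken the covariates to be standardized and the
constants $k,s,L$ to be known, and our lower bounds concern Gaussian
covariates only. Finally, step 1 takes time exponential in $p$. The proof
of Theorem \ref{T2} applies to any replacement that satisfies Lemma
\ref{Lindex} below, and we leave efficient replacements open.

\section{Supplementary materials: proofs}
Besides standard concentration inequalities and the lemmas of Assouad and
Fano \cite{Tsy}, we use three published results.
\begin{enumerate}
\item[(F1)] Hypercontractivity \cite{Nelson}. Let $\xi,\xi'$ be jointly
Gaussian standard vectors whose cross-covariance has norm at most
$\epsilon$. Then $P(\xi\in S,\xi'\in S')\le
\{P(\xi\in S)P(\xi'\in S')\}^{1/(1+\epsilon)}$.
\item[(F2)] Under (A.5), the projection of $X$ onto any subspace of
dimension at most $2k$ is isotropic and log-concave, and so has density
at most $Ce^{-c|x|}$ \cite{KS}.
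\item[(F3)] The pointwise central limit theorem \cite{EK}. There are
absolute constants $\delta_0,C>0$ such that the following holds under
(A.5) for $j\le p^{\delta_0}$. For all $j$-dimensional subspaces outside
a set of measure $C\exp(-p^{\delta_0})$, the ratio of the density of the
projection of $X$ to the standard Gaussian density is within
$Cp^{-\delta_0}$ of $1$ on $\{|x|\le p^{\delta_0}\}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{T1}}

\begin{lemma}\label{Ljunta}
Let $X\sim N(0,I_p)$ and let $H$ be an event determined by $P_WX$, with
$P(H)\ge c_0/2$. Suppose $\|BP_W\|\le\rho\le\bar\rho$, and put
$\kappa=1/(1-\rho^2)$. There is a constant $C'$ such that, whenever
$\mu=\gamma(S)>0$,
\[
P(H,\ BX\in S)\ge\mu^\kappa e^{-C'(1+\sqrt{\log(1/\mu)})}.
\]
\end{lemma}
\begin{proof}
Given $P_WX=z$, the vector $BX$ is Gaussian with mean $Bz$ and covariance
between $I/\kappa$ and $I$. Its density is therefore at least
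$(2\pi)^{-k/2}\exp(-\kappa|u-Bz|^2/2)$. Let $r^2=4k/c_0$. By Markov's
inequality, $H\cap\{|BP_WX|\le r\}$ has probability at least $c_0/4$.
Hence
\[
P(H,\ BX\in S)\ge\frac{c_0}4\int_S
\exp\Big\{-\frac{\kappa-1}2|u|^2-\kappa r|u|-\frac{\kappa r^2}2\Big\}
\,d\gamma(u).
\]
Let $t=\sqrt k+\sqrt{2\log(2/\mu)}$. By Gaussian concentration,
$\gamma(S\cap\{|u|\le t\})\ge\mu/2$. Restrict the integral to this set
and use $t^2/2\le\log(1/\mu)+C(1+\sqrt{\log(1/\mu)})$.
\end{proof}

It suffices to treat one $a$ and take the union of the $M$ lists. For a
subspace $W$ put
\[
H_W=\{z\in W:E(g_a(X)\mid P_WX=z)\ge c_0/2\}.
\]
By (A.4), $P(P_WX\in H_W)\ge c_0/2$. If $g$ depends only on $P_Wx$, then
$g_a\ge c_0/2$ on this event, and Lemma \ref{Ljunta} proves the last
assertion of the theorem.

For a general guideline, define $m$ and $\epsilon$ by
\[
m=\tfrac14n^{-\bar\kappa}e^{-C'(1+\sqrt\ell)},\qquad
m^{-2\epsilon}=1+c_0^2/32.
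\]
Then $\log(1/m)\le C\ell$ and $c/\ell\le\epsilon<1$.

Fix $W$, and consider a matrix $B$ with $\|BP_W\|\le\bar\rho$ and a Borel
set $S$. Put $F=\one\{BX\in S\}$ and $q(z)=E(F\mid P_WX=z)$. Call $(B,S)$
\emph{active at $z$} if
\[
z\in H_W,\qquad q(z)\ge m,\qquad E(g_aF\mid P_WX=z)\le c_0q(z)/4.
\]
Call $B$ \emph{avoided at $W$} if, for some $S$, the pair $(B,S)$ is
active at $P_WX$ with probability at least $m$. Let $K(B)\subset W^\perp$
be the row space of $B(I-P_W)$. It has dimension $k$.

\medskip\noindent\emph{Step 1: a matrix that is not avoided has overlap.}
Suppose $\|BP_W\|\le\rho$ and $B$ is not avoided at $W$. Let
$\gamma(S)\ge1/n$. The points $z$ with $q(z)<m$ contribute at most $m$ to
$Eq(P_WX)$, and so do the points at which $(B,S)$ is active. Hence
\[
P(A=a,BX\in S)=E(g_aF)\ge\frac{c_0}4\{P(P_WX\in H_W,BX\in S)-2m\}.
\]
By Lemma \ref{Ljunta}, the probability on the right is at least $4m$. The
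right side is thus at least $c_0/8$ times that probability, and the same
lemma gives \eqref{O2}.

\medskip\noindent\emph{Step 2: few nearly orthogonal matrices are
avoided.} Let $B^1,\dots,B^N$ be avoided at $W$, with associated $S_i$,
$F_i$, $q_i$ and $K_i=K(B^i)$. Suppose $\|P_{K_i}P_{K_j}\|\le\epsilon$
for $i\ne j$. Fix $z$, let $I$ be the set of indices active at $z$, and
suppose $I$ is not empty. Work conditionally on $P_WX=z$. Then $F_i$ is a
function of $P_{K_i}X$, so (F1) gives, for distinct $i,j\in I$,
\[
E(F_iF_j)\le(q_iq_j)^{1/(1+\epsilon)}\le q_iq_jm^{-2\epsilon}.
\]
The variable $\Phi=|I|^{-1}\sum_{i\in I}F_i/q_i$ therefore has mean one
and
\[
\Var(\Phi)\le\frac1{|I|m}+\frac{c_0^2}{32}.
\]
On the other hand, $\Cov(g_a,\Phi)\le c_0/4-c_0/2$ and $\Var(g_a)\le1$,
so $\Var(\Phi)\ge c_0^2/16$. It follows that $|I|\le32/(c_0^2m)$. Each
index is active with probability at least $m$, so integrating over $z$
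gives $N\le32/(c_0m)^2$.

\medskip\noindent\emph{Step 3: the list.} Build a tree of subspaces with
root $\{0\}$. At a node $W$, choose a maximal family as in Step 2 and let
the children be $W\oplus K_1,\dots,W\oplus K_N$. Stop at depth
$D=\lceil k\bar\kappa/\epsilon^2\rceil\le C\ell^2$. The list consists of
all nodes. There are at most $\exp(C\ell^3)$ of them, each of dimension
at most $kD$.

Let $\rho_g(B)\le\rho$, and suppose $B$ is avoided at a node $W$ of depth
less than $D$. By maximality, $\|P_{K(B)}P_{K_i}\|>\epsilon$ for some
$i$. The $k$ singular values of $B(I-P_W)$ are at least
$\bar\kappa^{-1/2}$, so in Frobenius norm
\[
\|BP_{W\oplus K_i}\|_F^2-\|BP_W\|_F^2=\|B(I-P_W)P_{K_i}\|_F^2
\ge\epsilon^2/\bar\kappa.
\]
Starting at the root, move to such a child as long as $B$ is avoided.
After $D$ moves we would have $\|BP_W\|_F^2\ge k$, which contradicts
$\|BP_W\|<1$. So $B$ is not avoided at some node, and Step 1 applies.
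\qed

\subsection{Proof of Theorem \ref{T2}}
Fix $a$ and write $B,\eta,\hat B,\hat\eta$ without the subscript. Put
$f(x)=\eta(Bx)$, $U=BX$ and $\nu(S)=P(A=a,U\in S)$.

\begin{lemma}\label{Lindex}
With probability at least $1-1/n$, there is an orthogonal matrix $O$ with
$\|B-O\hat B\|\le\theta_n:=C\ell^k(n^{-1/\omega}+\sqrt{p/n})$.
\end{lemma}
\begin{proof}
Let $B'\in\mathcal B$, let $f'$ be any measurable function of $B'x$, and
put $\theta=\|B(I-B'^\top B')\|$. We first show that
\begin{equation}\label{ident}
E\{g_a(f'-f)^2\}\ge c\,\theta^2.
\end{equation}
Assume $\theta>0$. Let $K$ be the sum of the row spaces of $B$ and $B'$.
Choose a unit vector $e\in K$ with $B'e=0$ and $Be=\theta v$, where
$|v|=1$. By (A.3), the set
$S=\{u:|v^\top\nabla\eta(u)|\ge\sqrt{\lambda/2}\}$ has
$\gamma(S)\ge\lambda/(2L^2)$. So $\nu(S)\ge c$ by \eqref{O2}.

On a line in $K$ parallel to $e$, the function $f'$ is constant and $f$
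has derivative $\theta v^\top\nabla\eta(Bx)$. Cut the line into intervals
of a constant length, so short that $\nabla\eta(Bx)$ varies by at most
$\sqrt{\lambda/8}$ on each. On an interval that meets $\{Bx\in S\}$, the
function $f$ is monotone with slope at least $\theta\sqrt{\lambda/8}$ in
absolute value. The part of it where $|f'-f|\le t\theta$ thus has length
at most $Ct$. Integrating against the bound in (F2) gives
\[
P\{U\in S,\ |f'(X)-f(X)|\le t\theta\}\le Ct.
\]
Hence $E\{g_a(f'-f)^2\}\ge t^2\theta^2\{\nu(S)-Ct\}$, and a small
constant $t$ gives \eqref{ident}.

A volume bound and the usual entropy bound for H\"older classes give
$\log|\mathcal B_n|\le kp\log(3n)$ and
$\log|\mathcal H_n|\le C\ell^{2k}n^{1-2/\omega}$. By (F2) and the
Lipschitz property, some candidate $f'$ in step 1 has
$E(f'-f)^2\le Cn^{-2/\omega}$. For any candidate, the excess loss
$\one\{A=a\}\{(Y-f')^2-(Y-f)^2\}$ is bounded by one in absolute value.
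Its mean is $E\{g_a(f'-f)^2\}$ and its variance is at most four times its
mean. By Bernstein's inequality and a union bound, with probability at
least $1-1/n$ the minimizer $\hat f$ satisfies
\[
E\{g_a(\hat f-f)^2\}\le C\ell^{2k}(n^{-2/\omega}+p/n).
\]
Now \eqref{ident} bounds $\theta$ for $B'=\hat B$. The singular values of
$B\hat B^\top$ lie in $[\sqrt{1-\theta^2},1]$, so its orthogonal polar
factor $O$ satisfies $\|B-O\hat B\|\le2\theta$.
\end{proof}

Put $e_n=\ell^2\theta_n$, and let $P_X$ denote probability over a new
patient.

\begin{lemma}\label{Llink}
There is a constant $C_2$ such that, with probability at least $1-C/n$,
\[
P_X\{|\hat Q(X,a)-Q_0(X,a)|\ge2t\}\lessapprox(nt^\omega)^{-1/\kappa}
\quad\text{for all }t\in[C_2e_n,1].
\]
\end{lemma}
\begin{proof}
Condition on a first half for which Lemma \ref{Lindex} holds. By rotation
invariance we may take $O=I$. Write $\hat U=\hat BX$. By (F2),
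$P_X(|\hat U-U|>e_n)\le n^{-2}$. With probability at least $1-C/n$, the
second half has the following three properties.
\begin{enumerate}
\item[(i)] $|\hat U_i-U_i|\le e_n$ for all $i$.
\item[(ii)] For every ball with $N(S)\ge1$, the mean of $Y_i-\eta(U_i)$
over its $N(S)$ patients is at most $\ell/\sqrt{N(S)}$ in absolute value.
\item[(iii)] For every ball,
$\#\{i:A_i=a,\ U_i\in S\}\ge cn\nu(S)-C\ell$.
\end{enumerate}
Indeed, balls select at most $(n+1)^{k+1}$ subsets of the sample.
Property (ii) follows from Hoeffding's inequality given the covariates
and treatments. Property (iii) is the relative Vapnik--Chervonenkis
inequality.

By (i) and (ii), $J(\hat\eta)\le J(\eta)\le Le_n$. So the mean of
$D=\hat\eta-\eta$ over the points $\hat U_i$ counted in $N(S)$ is at most
\begin{equation}\label{avg}
2Le_n+2\ell/\sqrt{N(S)}
\end{equation}
in absolute value.

Suppose $|D(u)|\ge t$. Put $h=c't^{1/s}$, with $c'\le1$ so small that $D$
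is within $t/4$ of its Taylor polynomial $\tilde D$ of degree
$\lceil s\rceil-1$ on the ball of radius $2h$ about $u$. Let $u^*$
maximize $|\tilde D|$ on the ball of radius $h$ about $u$, so that
$|\tilde D(u^*)|\ge t$. By equivalence of norms on polynomials of bounded
degree, $|\nabla\tilde D|\le C|\tilde D(u^*)|/h$ on the larger ball. So
for a constant $c''\le1$, the function $D$ has constant sign and
$|D|\ge t/4$ on the ball $S$ of radius $c''h$ about $u^*$.

Since $s>1$, we have $h\ge c't$. We can therefore choose $C_2$ so that
$t\ge C_2e_n$ implies $2Le_n\le t/8$ and $e_n\le c''h/2$. Then
\eqref{avg} forces $N(S)\le256\ell^2/t^2$. By (i) and (iii), the
concentric ball $S'$ of radius $c''h/2$ satisfies
\begin{equation}\label{thin}
\nu(S')\le C\ell^2/(nt^2).
\end{equation}
Call a ball of this radius \emph{thin} if it satisfies \eqref{thin}. Let
$G$ be the set of $u$ with $|u|\le\sqrt k+\sqrt{2\ell}$ that lie within
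$2h$ of the center of a thin ball.

If a new patient has $|\hat Q-Q_0|\ge2t$ and $|\hat U-U|\le e_n$, then
$|D(\hat U)|\ge t$. So $U$ lies within $2h$ of the center of a thin ball.
By \eqref{O1}, the probability in the lemma is at most $2\gamma(G)+C/n$.

Among the thin balls whose centers lie within $2h$ of $G$, choose a
maximal disjoint family, and let $S^*$ be its union. The family has at
most $C(\sqrt\ell/h)^k$ members, so
$\nu(S^*)\le C\ell^{2+k/2}/(nt^\omega)$. By \eqref{O2}, either
$\gamma(S^*)<1/n$ or $\gamma(S^*)\lessapprox\nu(S^*)^{1/\kappa}$. The
concentric balls of radius $3h$ cover $G$, and $\phi$ varies by a factor
of at most $e^{C\sqrt\ell}$ on each. Hence
$\gamma(G)\lessapprox\gamma(S^*)$. The lemma follows because
$1/n\le(nt^\omega)^{-1/\kappa}$.
\end{proof}

Work on the event where Lemma \ref{Llink} holds for all $a$. Let
$Z=Q_0(X,d_0(X))-Q_0(X,\hat d(X))\in[0,1]$. When $Z>0$,
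\[
\Delta(X)\le Z\le2\max_a|\hat Q(X,a)-Q_0(X,a)|.
\]
Put $t_*=n^{-1/(\omega+\alpha\kappa)}$ and $t_0=\max(t_*,4C_2e_n)$.
Summing over the $O(\ell)$ values $t=2^jt_0\le1$, $j\ge0$, we get
\[
R(\hat d)\le t_0P(\Delta\le t_0)+\sum_t2tP_X(Z>t)
\lessapprox t_0^{1+\alpha}+\max_{t_*\le t\le1}t(nt^\omega)^{-1/\kappa}.
\]
The function in the maximum is monotone, with endpoint values
$t_*^{1+\alpha}$ and $n^{-1/\kappa}$. Also
$t_0\lessapprox t_*+\sqrt{p/n}$. Thus $R(\hat d)\lessapprox r_n(\kappa)$.
The complementary event adds at most $C/n\le Cr_n(\kappa)$ to the
expectation. The Gaussian statement follows from Theorem \ref{T1}. \qed

\subsection{Proof of Theorem \ref{T3}}
Put $\kappa=1$ in case (a) and $\kappa=1/(1-\rho^2)$ in case (b). Write
$U=B^0X$, with coordinates $U_1,\dots,U_k$. In case (b), rotate $\R^k$ so
that $B^0v$ is a nonnegative multiple of the first basis vector. Given
$U=u$, the variable $v^\top X$ is then Gaussian with mean $|B^0v|u_1$ and
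variance $1-|B^0v|^2$. So in both cases
\begin{equation}\label{prop}
P(A=1\mid U=u)\le e^{-(\kappa-1)u_1^2/2}\qquad(u_1>0).
\end{equation}

We use Bernoulli responses. For a number $\mu\in[1/n,1]$ chosen below,
let $T=T_0+\sqrt{2\log(1/\mu)}$, where $T_0\ge2$ is a large constant. The
half-space $\{u_1\ge T-1\}$ has $\gamma$-measure at most $\mu$, and
$\phi\le\mu$ on it. On the box $\Omega=[T,T+1]\times[0,1]^{k-1}$ we have
$\phi\gtrapprox\mu$.

Let $\zeta:\R\to[0,1]$ be smooth, zero on $[0,1]$ and one outside
$(-1,2)$. Put $F(y)=\arctan y+\arctan(y-T)$ and
\[
\eta_0(u)=\frac12+c_1\Big\{F(u_1)+\sum_{j=2}^k\arctan u_j\Big\},\qquad
\eta_2(u)=\eta_0(u)+20c_1\zeta(u_1-T).
\]
For small $c_1$, both functions take values in $[1/3,2/3]$ and satisfy
the bounds defining $\mathcal H$ with $L/2$. We always take $B_2=B^0$.

Every link below has gradient $\nabla\eta_0$ on $\{u_1\le0\}$. Under
$\gamma$ conditioned on this half-space, the coordinates of
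$\nabla\eta_0$ are independent. For large $T_0$, their variances are
bounded below uniformly in $T$. Hence (A.3) holds for small $\lambda$.
We write $\tau=Q_0(X,1)-Q_0(X,2)$.

\medskip\noindent\emph{The first two terms.} Let $1/h$ be a positive
integer and tile $\Omega$ by cubes of side $h$. Fix a smooth function
$\psi$ supported inside the unit cube, with values in $[0,2]$, equal to
$2$ on a ball, and with $\nabla\psi\ne0$ where $1/2\le\psi\le3/2$. Let
$\psi_j$ be its translate and dilate on the $j$th cube. For
$\sigma_j\in\{0,1\}$ set
\[
B_1=B^0,\qquad
\eta_1=\eta_0+\varepsilon\Big(\sum_j\sigma_j\psi_j-1\Big),\qquad
\varepsilon=c_2h^s.
\]
For small $c_2$, the link $\eta_1$ belongs to $\mathcal H$ and takes
values in $[1/4,3/4]$.

For $t<10c_1$, the event $|\tau|\le t$ requires $U_1>T-1$. For
$t<\varepsilon/2$, it confines $U$ to a subset of $\Omega$ of volume at
most $Ct/\varepsilon$. Thus $P(|\tau|\le t)\le C\mu\min(1,t/\varepsilon)$
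for $t<10c_1$. Since $\alpha\le1$, (A.1) holds for large $C_0$ provided
$\mu\le h^{s\alpha}$.

By \eqref{prop}, changing one $\sigma_j$ changes the law of the sample by
Kullback--Leibler divergence at most
\[
Cn\varepsilon^2h^ke^{-\kappa T^2/2}\le Cc_2^2\,nh^{s\omega}\mu^\kappa.
\]
For small $c_2$, this is at most one provided
$nh^{s\omega}\mu^\kappa\le1$. Where $\psi_j=2$ we have
$\tau=(2\sigma_j-1)\varepsilon$, and these sets fill a fixed fraction of
$\Omega$. Assouad's lemma gives $R_n^*\gtrapprox h^s\mu$. Both provisos
hold for each of the choices
\[
h=1/\lceil n^{1/\{s(\omega+\alpha\kappa)\}}\rceil,\ \mu=h^{s\alpha}
\qquad\text{and}\qquad h=1,\ \mu=n^{-1/\kappa}.
\]
They give the first and second terms of \eqref{rate}.

\medskip\noindent\emph{The third term.} For bounded $p$ this term is
dominated by the first, so let $p$ be large. Take $e^{cp}$ unit vectors
$w$ orthogonal to the rows of $B^0$, with pairwise inner products at most
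$1/2$ in absolute value. Put $\delta=\sqrt{p/n}/(2\ell)$ and
$\mu=\delta^\alpha$. Let $\eta_1=\eta_0$, and obtain $B_1$ from $B^0$ by
replacing its first row $\beta^\top$ with
$\sqrt{1-\delta^2}\beta^\top+\delta w^\top$. Then
$\|B_1-B^0\|\le1/\ell$. With $\xi=w^\top X$, which is independent of $U$,
\[
\tau=c_1\{F(U_1')-F(U_1)\}-20c_1\zeta(U_1-T),\qquad
U_1'=\sqrt{1-\delta^2}\,U_1+\delta\xi.
\]
The oscillation of $F$ is $2\pi$, so $|\tau|\ge10c_1$ unless
$U_1\in(T-1,T+2)$. For such $U_1$ and large $n$,
\[
|U_1'-U_1-\delta\xi|\le\delta^2(T+2)\le\delta/2.
\]
Also $F'(y)\ge1/\{1+(y-T)^2\}$. The density of $\tau$ given such a $U_1$
is therefore at most
$C\delta^{-1}\sup_xe^{-x^2/2}\{1+(3+|x|)^2\}\le C/\delta$. So
$P(|\tau|\le t)\le C\mu\min(1,t/\delta)$ for $t<10c_1$, and (A.1) holds.

For $w\ne w'$, the event
\[
\{U_1\in[T,T+1],\ w^\top X\in[1,2],\ w'^\top X\in[-2,-1]\}
\]
has probability $\gtrapprox\mu$. On it, $\tau\ge c\delta$ under $w$ and
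$\tau\le-c\delta$ under $w'$. The regrets of any rule under the two
models thus have sum $\gtrapprox\delta^{1+\alpha}$. The divergence
between the two sample laws is at most $Cn\delta^2\le Cp/\ell^2$. Fano's
lemma gives $R_n^*\gtrapprox\delta^{1+\alpha}\gtrapprox
(p/n)^{(1+\alpha)/2}$. \qed

\subsection{Proof of Theorem \ref{T4}}
For $v$ uniform on the unit sphere of $\R^p$, $p\ge3$ and $0\le r<1$,
\begin{equation}\label{cap}
(2p)^{-1}(1-r^2)^{(p-1)/2}\le P(v_1\ge r)\le(1-r^2)^{(p-1)/2}.
\end{equation}
To see this, substitute $1-x^2=(1-r^2)(1-y^2)$ in
$\int_r^1(1-x^2)^{(p-3)/2}dx$ and use $y\le y/x\le1$.

\medskip\noindent\emph{Part (a).} Apply Theorem \ref{T1} with
$\bar\kappa+1$ in place of $\bar\kappa$. Define $r$ by
$1-r^2=4^{-b/p}e^{-4/\ell}$. Let $\mathcal B'$ consist of the $B$ with
$\rho_g(B)\le r+2/\ell$ for all $g\in\mathcal G$. If
$\|BP_W\|>r+2/\ell$, then $x^\top By>r$ for some $x$ and $y$ in fixed
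$1/\ell$-nets of the unit spheres of $\R^k$ and $W$. By \eqref{cap}, the
complement of $\mathcal B'$ has measure at most
\[
2^be^{C\ell^3}(3\ell)^{k+C\ell^2}(1-r^2)^{(p-1)/2}
\le\exp(C\ell^3-2p/\ell)\le e^{-p/\ell}.
\]
Every $B$ within $1/\ell$ of $\mathcal B'$ has $\rho_g(B)\le r+3/\ell$,
and hence overlap of order $4^{b/p}+C/\ell$. Apply Theorem \ref{T2} and
the first sentence of Remark \ref{match}.

\medskip\noindent\emph{Part (b).} If $b\le p/\ell$, then
$r_n(4^{b/p})\le Cr_n(1)$ and Theorem \ref{T3}(a) suffices. Otherwise
define $\rho\in(0,1)$ by $(1-\rho^2)^{(p-1)/2}=2p^22^{-b}$. Then
$4^{b/p}-C/\ell\le1/(1-\rho^2)\le4^{b/p}$. Draw $2^b$ independent uniform
unit vectors. By \eqref{cap}, for each $B^0$ the probability that none
satisfies $|B^0v|\ge\rho$ is at most $e^{-p}$. By Fubini's theorem, some
realization fails only on a set of $B^0$ of measure at most $e^{-p}$.
Apply Theorem \ref{T3}(b).

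\medskip\noindent\emph{Part (c).} By (F3) there is an absolute constant
$\delta\in(0,1/8)$ for which the following hold when $p$ is large, with
$o(1)$ terms that are uniform as $p\to\infty$.
\begin{enumerate}
\item[(i)] Outside a set of $B$ of measure $\exp(-p^\delta)$, the density
of $BX$ is $\{1+o(1)\}\phi(u)$ for $|u|\le p^\delta$.
\item[(ii)] Outside a set of pairs $(B,B')$ of product measure
$\exp(-p^\delta)$, the density of $(BX,B'X)$ is
$\{1+o(1)\}\phi(u)\phi(u')$ for $|u|,|u'|\le p^\delta$.
\end{enumerate}
For (ii), note that the two row spaces span a uniformly distributed
subspace of dimension $2k$. Also $\|BB'^\top\|\le p^{-1/4}$ outside
probability $Ce^{-c\sqrt p}$. A Gaussian density with covariance
$I+O(p^{-1/4})$ is $1+o(1)$ times the standard one on the stated range.

Take $c_*=\delta/2$, and fix $g$ and $a$. For $B$ satisfying (i), put
\[
S_B=\{u:|u|\le\ell^2,\ P(A=a\mid BX=u)<c_0/2\},\qquad q_B=P(BX\in S_B).
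\]
Call $B$ \emph{bad} if $q_B\ge1/(4n)$. Let $N=\lceil32n/c_0^2\rceil$, and
suppose the bad matrices have measure greater than $N\exp(-p^\delta/2)$.
Then, with positive probability, $N$ independent draws $B^1,\dots,B^N$
from them satisfy the density estimate in (ii) pairwise. For such a
family, $\Phi=N^{-1}\sum_i\one\{B^iX\in S_{B^i}\}/q_{B^i}$ has mean one
and
\[
\Var(\Phi)\le4n/N+o(1)<c_0^2/4.
\]
But $\Cov(g_a,\Phi)\le c_0/2-c_0$, which is a contradiction.

Let $\mathcal B'$ consist of the matrices that satisfy (i) and are not
bad for any $g\in\mathcal G$ or any $a$. Its complement has measure at
most $\exp(-p^\delta)+M2^bN\exp(-p^\delta/2)\le\exp(-p^{c_*})$. For
$B\in\mathcal B'$, condition \eqref{O1} follows from (i) and (F2). If
$\gamma(S)\ge1/n$, then
\[
P(A=a,BX\in S)\ge\frac{c_0}2\Big\{P(BX\in S,|BX|\le\ell^2)-\frac1{4n}\Big\}
\ge\frac{c_0}4\gamma(S).
\]
So $B$ has overlap of order one, and Theorem \ref{T2} applies. \qed

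\end{document}
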